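# How Much Must a Teacher Remember? Teaching with Bounded Recall in Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an undiscounted repeated two-player game, a teacher commits to a strategy that depends only on the last $k$ rounds, and a follower best responds. We determine how far the teacher falls short of the optimal commitment payoff, assuming that the follower's payoffs are rational and that one kind of tie is excluded. Either the shortfall is zero for large $k$, or it is $e^{-\Lambda k}$ up to a polynomial factor. An explicit criterion separates the two cases. The exponent $\Lambda$ is a cross-entropy between the taught outcome and the optimal play of both players in the punishment game. Punishing with a fixed minimax strategy gives a strictly worse exponent.

## 1. INTRODUCTION

### 1.1 Topic and context

A teacher in a repeated game fixes its behaviour and waits for the other player to adapt. Knobbout [8] discusses two teachers due to Littman and Stone [10]. Bully repeats one action and remembers nothing. Godfather proposes a target solution and answers deviations with the minimax strategy. Godfather can earn more, but it must remember whether it is rewarding or punishing.

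### 1.2 Motivation

Knobbout observes that a simpler lesson can be taught to a larger class of followers, and for that reason builds his algorithm on Bully. He also discusses two difficulties of Godfather-like teachers: how long to punish, and how to keep track of the position in a target sequence.

These observations lead to one question. **If a teacher can recall only the last $k$ rounds, how much of Godfather's advantage does it keep?**

The obstacle is that punishment may have to be random. A random punishment occasionally produces $k$ rounds that look exactly like obedience, and the teacher then forgets the offence. The follower can help this accident along.

### 1.3 Objectives and results

We answer the question for games in which the follower's payoffs are rational and the tie condition (N) of Section 2.1 holds.

1. We characterise the games in which finite recall loses nothing.
2. In every other game the loss lies between $C^{-1}e^{-\Lambda k}$ and $k^Ce^{-\Lambda k}$, with $\Lambda$ explicit.
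3. In those games, a teacher that switches between its lesson and exact minimax play cannot reach this exponent.

### 1.4 Outline

Chapter 2 gives the definitions and Chapter 3 reviews earlier work. Chapter 4 states the criterion and the exponent. Chapter 5 constructs the teacher, and Chapter 6 proves the matching limit. Chapter 7 lists what remains open.

## 2. SETTING AND DEFINITIONS

### 2.1 The stage game

The teacher chooses a row $i\in I$ and the follower a column $j\in J$, both sets being finite. A pair $c=(i,j)$ is a *cell*. The payoffs are $A(c)$ for the teacher and $B(c)$ for the follower. They are scaled to $[0,1]$ and extended linearly to distributions. Distances between distributions are in $\ell_1$, and $1_c$ is the indicator matrix of a cell.

For a matrix $M$, put $\operatorname{val}(M)=\min_x\max_j M(x,j)$. The follower's minimax value is $v=\operatorname{val}(B)$. The optimal strategies in this *punishment game* form the sets
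$$X=\{x: B(x,j)\le v\ \ \forall j\},\qquad Y=\{y: B(i,y)\ge v\ \ \forall i\}.$$
We write
$$\underline x_i=\min_{x\in X}x_i,\qquad \bar y_j=\max_{y\in Y}y_j,\qquad \omega(i,j)=\underline x_i\,\bar y_j .$$

**Definition 1.** A *target* is a distribution $\varphi$ on cells with $B(\varphi)\ge v$. The largest value of $A(\varphi)$ over targets is $V^*$, and $\Phi$ is the set of *optimal targets* attaining it.

The tie that we exclude is the following.

**(N)** If a single cell $(i,j)$ with $B(i,j)=v$ is an optimal target, then $j$ is the only best response to $i$.

Condition (N) holds if no entry of $B$ equals $v$, or if the only such entry is a strict saddle point. It fails in the no-teaching game of [8], where the follower is indifferent between all outcomes.

### 2.2 Teachers and followers

Actions are simultaneous and are observed after each round. A *window* $s$ is a sequence of $k$ cells. We write $s\cdot c$ for the window obtained by appending $c$ and dropping the oldest cell.

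**Definition 2.** A *recall-$k$ strategy* $\sigma$ assigns a mixed row $\sigma(s)$ to each window. Play starts from a fictitious initial window. The teacher has no clock and no other memory.

A player's long-run payoff is the lower limit of its expected average payoff.

**Definition 3.** A *follower* of $\sigma$ is any strategy, with unrestricted memory, that maximises the second player's long-run payoff against $\sigma$. The *teacher value* $V_k$ is the supremum, over recall-$k$ strategies and initial windows, of the teacher's long-run payoff against its least favourable follower.

A strategy that is targeted optimal in the sense of [8], for a class containing $\sigma$, is a follower of $\sigma$. The value $V_0$ is that of mixed Bully. A follower can always secure $v$, so $V_0\le V_1\le\dots\le V^*$.

### 2.3 Standard facts

**(F1)** By Hoffman's error bound [6], there is a constant $K\ge1$ such that the following hold for all $\eta\ge0$.

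- If $\max_jB(x,j)\le v+\eta$, then $x$ is within $K\eta$ of $X$.
- If $\min_iB(i,y)\ge v-\eta$, then $y$ is within $K\eta$ of $Y$.
- A target with $A(\varphi)\ge V^*-\eta$ is within $K\eta$ of $\Phi$.

**(F2)** We have $\bar y_j>0$ if and only if $B(x,j)=v$ for all $x\in X$ [3].

**(F3)** Against $\sigma$, the follower faces a finite Markov decision process on windows. Hence followers exist. Their long-run payoff is the limit, as $\beta\uparrow1$, of $1-\beta$ times the optimal $\beta$-discounted payoff [2].

## 3. PAST RESEARCH ON THE MEMORY OF A TEACHER

### 3.1 Commitment and learning

Littman and Stone [11] enforce a target with automata that count punishment rounds. Zuo and Tang [15] compute optimal commitments to machine strategies by linear programming. Collina, Arunachaleswaran and Kearns [4] treat finite horizons. The benchmark $V^*$ comes from this line of work. These teachers have internal states, which the random outcome of a punishment does not overwrite.

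Powers and Shoham [13] study learning against opponents with bounded memory. Press and Dyson [14] show that one round of recall suffices for extortion in the prisoner's dilemma. Dimou and McAvoy [5] enforce payoff relations in general games with strategies that also condition on their own previous mixed action.

### 3.2 Folk theorems with bounded recall

Hörner and Olszewski [7] and Barlo, Carmona and Sabourian [1] approximate strictly individually rational payoffs by equilibria with sufficiently long recall. The idea of recording the state of a strategy in the play itself is taken from this literature.

*Discussion.* A teacher often wants to hold the follower at exactly $v$, on the boundary of the individually rational set. To our knowledge, no earlier work decides when finite recall suffices there, or determines the rate when it does not.

Two further ideas are borrowed. Our potential function is modelled on Li's gambling argument for the occurrence of a word [9]. The factor $\omega$ is an instance of Mills' formula for the derivative of the value of a matrix game [12].

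## 4. A CRITERION FOR SUFFICIENT RECALL

### 4.1 The criterion and the exponent

**Definition 4.** A game is *easy to teach* if some optimal target $\varphi$ has one of these properties:

- **(a)** $B(\varphi)>v$;
- **(b)** $\varphi$ gives positive weight to a cell with $\omega=0$;
- **(c)** $\varphi=x\otimes j$ for some $x\in X$ and some column $j$.

Otherwise the game is *hard to teach*, and we define
$$\Lambda=\max_{\varphi\in\Phi}\ \sum_c\varphi(c)\log\frac1{\omega(c)} .$$

In (a) the follower has a surplus to lose. In (b) the target contains a cell that punishment can avoid, or that the follower must pay to imitate. In (c) the lesson is itself a punishment.

Suppose that the punishment game has a unique solution $(x,y)$ and that the optimal target $\varphi$ is unique. Then $\Lambda$ is the cross-entropy of $\varphi$ relative to $x\otimes y$.

**Proposition 1 (main result).** *Let $B$ be rational and assume (N).*

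1. *If the game is easy to teach, then $V_k=V^*$ for all sufficiently large $k$.*
2. *If it is hard to teach, then $0<\Lambda<\infty$, and there is a constant $C$ such that*
$$C^{-1}e^{-\Lambda k}\ \le\ V^*-V_k\ \le\ k^Ce^{-\Lambda k}\qquad(k\ge2).$$

*Both statements remain true if the follower breaks ties in the teacher's favour. They also remain true if the initial window is chosen against the teacher.*

In a hard game, a shortfall of $\epsilon$ therefore takes recall $\Lambda^{-1}\log(1/\epsilon)+O(\log\log(1/\epsilon))$. The last sentence of the proposition matters for learners, since early exploration does not lock them out of the lesson.

### 4.2 Fixed threats

**Definition 5.** For $d>0$, a strategy is *$d$-blunt* if each $\sigma(s)$ either lies in $X$ or is at distance more than $d$ from $X$.

A Godfather strategy plays only pure rows and a minimax strategy. It is therefore $d$-blunt for some $d$ that depends only on the game.

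**Proposition 2.** *Let the game be hard to teach and satisfy (N). Put*
$$\Lambda_0=\max_{\varphi\in\Phi}\sum_{i,j}\varphi(i,j)\log\frac1{\underline x_i}.$$
*Then $\Lambda_0<\Lambda$. For each $d>0$ there is a constant $C_d$ such that every $d$-blunt recall-$k$ strategy, $k\ge1$, falls short of $V^*$ by at least $C_d^{-1}e^{-\Lambda_0k}$ against every follower.*

### 4.3 Examples

The battle of the sexes, the prisoner's dilemma and the Stackelberg game of [8] are easy to teach, by (a), (b) and (c) respectively. The game in Figure 4.1, shown before scaling, is hard.

| | Left | Right |
|---|---|---|
| Top | **2**, 1 | **3**, 0 |
| Bottom | **0**, 0 | **0**, 1 |

*Fig. 4.1: A game that is hard to teach.*

Here $v=1/2$, and both players mix uniformly in the punishment game. Bully earns 2. The optimal target divides its weight equally over the top row and earns $5/2$. The best recall-$k$ teacher loses $4^{-k}$ up to a polynomial factor. A blunt teacher loses at least a constant times $2^{-k}$.

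To see the difference, suppose that the cell (Top, Left) would bring the follower closer to being forgiven, and that this is worth $w$ to it. Against uniform punishment it plays Left and gains $w/2$. If the teacher instead plays Top with probability $1/(2+w)$, both columns yield a gain of only $w/(4+2w)$.

## 5. A TEACHING STRATEGY WITH RECALL $k$

### 5.1 The price of a promise

For a cell $c=(i,j)$ and $w\ge0$, put $f_c(w)=\operatorname{val}(B+w1_c)-v$. This function is nondecreasing.

**Proposition 3.** *We have*
$$0\le f_c(w)\le w\,\underline x_i\min(1,\ \bar y_j+Kw).$$
*If $\omega(c)=0$, then $f_c(w)=0$ for all sufficiently small $w$. If $B(c)>v$, then $\underline x_i<1$.*

*Proof.* Let $y$ be optimal for the follower in $B+w1_c$. It earns at least $v-w$ in $B$ against every row, so (F1) gives $y_j\le\bar y_j+Kw$. Take $x\in X$ with $x_i=\underline x_i$. Then
$$v+f_c(w)\le B(x,y)+wx_iy_j\le v+w\,\underline x_iy_j,$$
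which proves the bound.

If $\underline x_i=0$, this shows that $f_c$ vanishes. If $\bar y_j=0$, then (F2) gives some $x\in X$ with $B(x,j)<v$. This $x$ holds the follower to $v$ whenever $w\le v-B(x,j)$.

Finally, $\underline x_i=1$ puts the pure row $i$ in $X$, which forces $B(c)\le v$. □

### 5.2 From a plan to a strategy

**Definition 6.** A *plan* has finitely many *phases*. Each phase $t$ has a column $j_t$, a mixed row $\xi_t$, and a successor $t\cdot i$ for each $i\in\operatorname{supp}\xi_t$. The move from $t$ to $t\cdot i$ has probability $\xi_t(i)$ and *produces* the cell $(i,j_t)$. We require this Markov chain to be irreducible.

A sequence of cells is *legal* if some path of the chain produces it. The plan is *$N$-readable* if all paths producing the same legal sequence of length $N$ end in the same phase.

Let $\bar A$ and $\bar B$ be the long-run average payoffs of the plan. A *bias* is a solution $b$ of
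$$B(\xi_t,j_t)+\sum_i\xi_t(i)\,b_{t\cdot i}=\bar B+b_t .$$
Normalise it so that $\min b=0$, and choose $L\ge2+\max b$.

For $k>N$, put $w(k,t)=L$. For $m=k-1,\dots,N$, define
$$M_{m,t}=B+\sum_{i\in\operatorname{supp}\xi_t}w(m+1,t\cdot i)\,1_{(i,j_t)},\qquad w(m,t)=\operatorname{val}(M_{m,t})-v .$$
All values $w(m,t)$ lie in $[0,L]$. We call $r=\max_t w(N,t)$ the *leak* of the plan.

The *depth* of a window is the length of its longest legal suffix. A window of depth at least $N$ has a well-defined phase, which is read from its last $N$ cells.

**Algorithm 1** (teaching an $N$-readable plan, with a parameter $\zeta>0$)

1. Compute the depth $m$ of the window and, if $m\ge N$, its phase $t$.
2. If $m=k$, play $\xi_t$.
3. If $m<k$, play a uniformly random row with probability $\zeta$. With the remaining probability, play a minimax strategy of $M_{m,t}$ if $m\ge N$, and of $B$ if $m<N$.

**Proposition 4.** *If $\bar B>v+r$ and $\zeta$ is small enough, then Algorithm 1 earns $\bar A$ against every follower and from every initial window.*

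*Proof.* The first step is to describe how the depth changes. Take a window of depth $m\ge N$ and phase $t$. Appending $(i,j_t)$ with $i\in\operatorname{supp}\xi_t$ gives depth $\min(m+1,k)$ and phase $t\cdot i$. Appending any other cell gives depth at most $N$. Indeed, a legal suffix of length $N+1$ would, by readability, have to pass through phase $t$ just before its last cell. From a window of depth less than $N$, the next depth is also at most $N$.

The second step is to construct a potential. For a window of depth $m$ and phase $t$, put
$$h(s)=\begin{cases}0&m\le N,\\ w(m,t)&N<m<k,\\ 2+b_t&m=k.\end{cases}$$
Then $0\le h\le L$. Consider the quantity
$$T(s,j)=\sum_i\sigma(s)_i\big[B(i,j)+h(s\cdot(i,j))\big]-h(s).$$
Call a round *regular* if its window has depth $k$ and the follower plays $j_t$. There are three cases.

- In a regular round, $T(s,j)=\bar B$ by the bias equation.
- If $m=k$ and $j\ne j_t$, the next potential is 0. So $T(s,j)\le1-2<0$.
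- If $m<k$, then $T(s,j)\le v+r+\zeta(L+1)$. To check this, first omit the uniform row. The first step and the definition of $w$ then give $T\le v$ for $m\neq N$, and $T\le v+r$ for $m=N$. The uniform row adds at most $\zeta(L+1)$.

For small $\zeta$, there is thus $\delta>0$ with $T\le\bar B-\delta$ in every irregular round. Let $E_n$ be the expected number of irregular rounds among the first $n$. Telescoping shows that any strategy of the second player has expected total payoff at most
$$n\bar B+L-\delta E_n. \tag{1}$$

The third step is to show that $\bar B$ can be attained. The follower fixes a legal sequence of length $k$ and plays its columns. Below depth $k$, every row has probability at least $\zeta/|I|$. So depth $k$ is reached within $k$ rounds with probability at least $(\zeta/|I|)^k$, from any window. Repeating this until it succeeds, and then obeying the plan, earns $\bar B$.

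By (1), every follower therefore has $E_n=o(n)$. Finally, take a bias of the plan for the payoff $A$, and extend it by zero to windows of depth less than $k$. The same telescoping shows that the teacher's expected total payoff is $n\bar A+O(1+E_n)$. □

### 5.3 A plan that shows its own position

The next plan must give the follower a very small surplus without making the legal sequences much more numerous. It offers a bonus only once in a long period, and it writes a binary counter into the play so that the position in the period can be read quickly.

**Proposition 5.** *Let the target $\varphi$ put rational weight $p$ on $c=(i,j)$ and weight $1-p$ on $c'=(i',j')$, where $B(c)<v<B(c')$ and $B(\varphi)=v$. For all large $k$, some recall-$k$ strategy guarantees the following against every follower and from every initial window.*

1. *If $\omega(c)\omega(c')=0$, a payoff as close to $A(\varphi)$ as desired.*
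2. *Otherwise, a payoff of at least $A(\varphi)-k^Ce^{-\ell k}$. Here $\ell=-p\log\omega(c)-(1-p)\log\omega(c')$, and $C$ does not depend on $k$.*

*Proof.* The first step is to define the plan. Fix an integer $D\ge2/(B(c')-B(c))$. Fix $q$ such that $\alpha=pq$ and $\alpha'=(1-p)q$ are integers, both at least $D+4$. With exponents denoting repetition, define three *syllables*:
$$S=c^{\alpha-1}\,c'^{\,\alpha'}\,c,\qquad U_0=c\,c'^{\,\alpha'-1}\,c\,c'\,c^{\alpha-2},\qquad U_1=c\,c'\,c\,c'^{\,\alpha'-1}\,c^{\alpha-2}.$$
They are distinct. Each has length $q$ and empirical distribution $\varphi$.

Let $\nu=\lceil\log_2k\rceil$. For each binary string $z_1\dots z_\nu$, form the block $SU_{z_1}\cdots U_{z_\nu}$. The *schedule* runs cyclically through all these blocks. Its period $Q=2^\nu(\nu+1)q$ is at least $k$ and polynomial in $k$.

Positions $2,\dots,D+2$ of the first block form the *bonus zone*. All of them are scheduled to be $c$. Since $B(c')>v$, the game has a row $i^+\ne i$. At the first position of the zone, the teacher plays $i^+$ instead of $i$ with probability $\rho\in(0,1)$. If it does so, the remaining $D$ cells of the zone become $c'$.

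A phase is a position in the schedule. During those $D$ cells it also records whether the bonus was triggered.

The second step is readability. Every syllable begins and ends with $c$. A run of $c'$ in the bonus zone has length at most $D+1$ and is enclosed by copies of $c$. Hence $\alpha'$ consecutive copies of $c'$ occur only in the designated run of a syllable $S$.

A legal sequence of length $N=2(\nu+1)q$ contains such a run together with the rest of its block. This identifies the block, and thus the current position. If that position lies inside the zone after its first cell, the sequence also shows whether the bonus was triggered. So the plan is $N$-readable, with $N=O(\log k)$.

The third step concerns the payoffs. A bonus raises the follower's total by
$$B(i^+,j)-B(c)+D\big(B(c')-B(c)\big)\in[1,D+1].$$
It costs the teacher at most $D+1$. Therefore
$$\bar B\ge v+\rho/Q,\qquad \bar A\ge A(\varphi)-\rho(D+1)/Q. \tag{2}$$

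A bias is given by the expected sum of $B-\bar B$ until the end of the period. Complete syllables contribute zero to the sum of $B-v$, and $Q(\bar B-v)\le D+1$. So this bias has absolute value at most $q+2(D+1)$. After normalising it, we can take a constant $L$ that depends on neither $k$ nor $\rho$. The leak $r$ then does not depend on $\rho$ either.

The fourth step is to bound $r$. Fix a position and move backwards from it through the schedule. Let $W_n$ be the largest value of $w(k-n,t)$ over the phases at the position reached after $n$ steps. Thus $W_0=L$.

A step inside the bonus zone gives $W_{n+1}\le W_n$. Any other step gives $W_{n+1}\le f_{c''}(W_n)$, where $c''$ is the scheduled cell. Every $2q$ consecutive positions contain both $c$ and $c'$ outside the zone. By Proposition 3, $\theta=\underline x_{i'}$ is less than 1, and
$$W_n\le L\,\theta^{\lfloor n/(2q)\rfloor}. \tag{3}$$

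Suppose that $\omega(c)\omega(c')=0$. By (3), $W_n$ becomes so small, after a bounded number of steps, that the next occurrence of the cell with $\omega=0$ outside the zone sends it to zero. Since $k-N\to\infty$, we get $r=0$ for large $k$.

Otherwise, Proposition 3 gives a constant $K'$ such that every step outside the zone satisfies
$$W_{n+1}\le\omega(c'')(1+K'W_n)\,W_n .$$
By (3), the product of all the factors $1+K'W_n$ is bounded. Each complete syllable contributes $e^{-\ell q}$ to the product of the factors $\omega$. Among $k-N\le Q$ consecutive positions, at most $D+1$ lie in the zone and at most $2q$ lie in incomplete syllables. Hence
$$r=O\big(e^{-\ell(k-N)}\big)\le k^{O(1)}e^{-\ell k}.$$

In both cases $Qr<1$ for large $k$. By (2), Proposition 4 applies to every $\rho\in(Qr,1)$. As $\rho$ decreases to $Qr$, the guarantee in (2) approaches $A(\varphi)-(D+1)r$. □

### 5.4 The remaining cases

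**Proposition 6.** *Assume (N). If (a) or (c) holds, then for all large $k$, recall-$k$ strategies guarantee payoffs arbitrarily close to $V^*$ against every follower and from every initial window.*

*Proof.* Suppose that (a) holds. A vertex of $\Phi$ that maximises $B$ has the constraint $B\ge v$ slack, so it is a single cell $c=(i,j)$ with $B(c)>v$. Use the one-phase plan that repeats $c$, with $N=1$ and $L=2$. Its leak is at most $2\underline x_i^{\,k-1}$, which tends to zero by Proposition 3. So Proposition 4 applies for large $k$.

Suppose next that (c) holds with the optimal target $x\otimes j$. Then $B(x,j)=v$. If no entry of column $j$ exceeds $v$, every cell in the support of $x\otimes j$ has $B=v$ and is itself an optimal target. By (N), repeating the row of such a cell earns $V^*$.

Otherwise, choose a row $i^+$ with $\Delta=B(i^+,j)-v>0$, and let $k>1/\Delta$. The teacher plays $x$, with one exception. If all columns in the window equal $j$, it plays $i^+$ with probability $\rho$ and $x$ otherwise. There are three kinds of round.

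1. The window contains only column $j$ and the follower plays $j$. It earns $v+\rho\Delta$.
2. The window contains another column. The follower earns at most $v$.
3. The window contains only column $j$ and the follower plays another column. It earns at most $v+\rho$.

Let $n_2$ and $n_3$ count the last two kinds among $n$ rounds. Each round of the third kind is followed by $k$ rounds of the second, so $n_3\le n_2/k+1$. The follower's expected total is therefore at most
$$n(v+\rho\Delta)+\rho-\rho(\Delta-1/k)\,\mathbb E n_2 .$$
Always playing $j$ earns $v+\rho\Delta$ in the long run. So every follower has $\mathbb E(n_2+n_3)=o(n)$. The teacher earns at least $V^*-\rho$, and $\rho>0$ is arbitrary. □

## 6. THE LIMITS OF TEACHING WITH RECALL $k$

The idea is that a successful teacher must leave its punishment mode at some typical window of the target. The follower can then try to spell out this window, starting from its worst position.

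**Proposition 7.** *Let the game be hard to teach, with arbitrary real payoffs. Then $0<\Lambda<\infty$, and there is a constant $C$ with the following property. For every $k\ge1$, every recall-$k$ strategy, every initial window and every follower, the upper limit of the teacher's expected average payoff is at most $V^*-C^{-1}e^{-\Lambda k}$.*

*Proof.* Let $\mathcal C$ be the set of cells that receive positive weight in some optimal target. Since (b) fails, $\omega>0$ on $\mathcal C$, and so $\Lambda<\infty$. Since (a) fails, $B=v$ on $\Phi$.

The first step is to separate punishment from the target. By linear programming duality, there is $\mu\ge0$ such that
$$A(c)+\mu\,(B(c)-v)=V^*\qquad\text{for all }c\in\mathcal C.$$
Suppose that $x\otimes j$ is supported in $\mathcal C$ for some $x\in X$. Then $\bar y_j>0$, so $B(x,j)=v$ by (F2). It follows that $A(x,j)=V^*$, which is case (c), a contradiction.

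By compactness, there is therefore $d_0>0$ such that every $x\otimes j$ with $x\in X$ puts mass at least $2d_0$ outside $\mathcal C$. In particular,
$$\lambda=\max_{(i,j)\in\mathcal C}\underline x_i<1,$$
and so $\Lambda\ge\log(1/\lambda)>0$.

The second step is to choose a window. Write the upper limit of the teacher's payoff as $V^*-\gamma$, and let $g\ge v$ be the follower's long-run payoff. Take a sequence of horizons that attains the upper limit. Refine it so that the expected empirical distribution of the pair (window, current cell) converges, say to $\pi$.

Under $\pi$, the current cell and each cell of the window have the same marginal $\varphi$. Given the window $s$ and the current column, the current row has law $\sigma(s)$.

We have $B(\varphi)\ge g$ and $A(\varphi)=V^*-\gamma$. By (F1), $\varphi$ is within $K\gamma$ of $\Phi$. Hence
$$g-v\le K\gamma,\qquad \varphi(\mathcal C^c)\le K\gamma,\qquad \sum_{c\in\mathcal C}\varphi(c)\log\frac1{\omega(c)}\le\Lambda+O(\gamma). \tag{4}$$

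Call a window $s$ *good* if all its cells lie in $\mathcal C$ and $\sigma(s)$ is at distance more than $d_0$ from $X$. If $\sigma(s)$ is within $d_0$ of $X$, the current cell falls outside $\mathcal C$ with probability at least $d_0$, whatever the column. So the windows that are not good have $\pi$-probability at most $(k+1/d_0)K\gamma$.

We may assume that $\gamma\le c_1/k^2$ for a small constant $c_1$. Otherwise the claim already holds, because $k^2e^{-\Lambda k}$ is bounded. By (4), the conditional mean of $\sum_{l\le k}\log(1/\omega(c_l))$ over good windows $(c_1,\dots,c_k)$ is at most
$$\frac{k(\Lambda+O(\gamma))}{1-(k+1/d_0)K\gamma}\le k\Lambda+1 .$$
Fix a good window $s^*=(c_1,\dots,c_k)$ that satisfies this bound. Put $P_m=\prod_{l\le m}\omega(c_l)$, with $P_0=1$. Then
$$P_k\ge e^{-\Lambda k-1}. \tag{5}$$

The third step is to write down the follower's incentives. Take $\beta<1$ with $\beta^k\ge1/2$. Let $u(s)$ be the optimal $\beta$-discounted sum of $B-v$ from the window $s$. It is nonnegative, because the follower can secure $v$. Put
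$$H=u-\min u,\qquad \epsilon=(1-\beta)\min u .$$
By (F3) and (4),
$$\limsup_{\beta\uparrow1}\epsilon\le g-v\le K\gamma. \tag{6}$$

The Bellman equation gives, for all $s$ and $j$,
$$H(s)+\epsilon\ \ge\ B(\sigma(s),j)-v+\beta\sum_i\sigma(s)_i\,H(s\cdot(i,j)). \tag{7}$$
Since $H\ge0$, (F1) yields
$$\operatorname{dist}(\sigma(s),X)\le K\,(H(s)+\epsilon). \tag{8}$$
Now average (7) over some $y\in Y$ with $y_j=\bar y_j$. Using $B(\sigma(s),y)\ge v$ and dropping nonnegative terms, we get
$$H(s)+\epsilon\ \ge\ \beta\,\sigma(s)_i\,\bar y_j\,H(s\cdot(i,j)). \tag{9}$$

The fourth step is to spell out $s^*$. Let $s_0$ be a window with $H(s_0)=0$, and let $s_m=s_{m-1}\cdot c_m$. Then $s_k=s^*$. Put $G_m=H(s_m)+\epsilon$. We have $G_0=\epsilon$, and $G_k>d_0/K$ by (8).

Let $K_1=K/\min_{(i,j)\in\mathcal C}\underline x_i$. By (8), $\sigma(s_m)_i\ge\underline x_i(1-K_1G_m)$ for each row $i$ that occurs in $\mathcal C$. Whenever $K_1G_m<1$, inequality (9) therefore gives
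$$P_{m+1}G_{m+1}\le\frac{P_mG_m}{\beta\,(1-K_1G_m)}+\epsilon P_{m+1}. \tag{10}$$

Choose a constant $\kappa>0$ so small that
$$\frac{4K_1\kappa}{(1-\lambda)^2}\le\frac12,\qquad \frac{4\kappa}{1-\lambda}\le\frac{d_0}K .$$
Suppose that $\epsilon\le\kappa P_k$. We show by induction that $P_mG_m\le4\epsilon/(1-\lambda)$ for all $m\le k$. This is clear for $m=0$. If it holds up to some $m<k$, then
$$G_l\le\frac{4\kappa\,\lambda^{k-l}}{1-\lambda}\qquad(l\le m).$$
Hence $\sum_{l\le m}K_1G_l\le1/2$, and so $\prod_{l\le m}(1-K_1G_l)\ge1/2$. Unrolling (10), with $\beta^k\ge1/2$, gives
$$P_{m+1}G_{m+1}\le4\epsilon\sum_{l\le m+1}P_l\le\frac{4\epsilon}{1-\lambda}.$$
This completes the induction. At $m=k$ it yields $G_k\le4\kappa/(1-\lambda)\le d_0/K$, a contradiction.

Thus $\epsilon>\kappa P_k$ for all $\beta$ close to 1. By (5) and (6), $K\gamma\ge\kappa\,e^{-\Lambda k-1}$. □

We can now prove the two results of Chapter 4.

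*Proof of Proposition 1.* Proposition 6 settles cases (a) and (c), so assume that both fail. Then no single cell is an optimal target. A cell with $B>v$ would give (a). A cell with $B=v$ would, by (N), have its row in $X$, and so would give (c).

Every vertex of $\Phi$ is therefore a mixture of two cells with $B(c)<v<B(c')$ and average $v$. Its weights are rational, because $B$ and hence $v$ are rational.

If (b) holds, then it holds at a vertex, and Proposition 5(1) gives $V_k=V^*$ for large $k$. Otherwise the game is hard, and the maximum that defines $\Lambda$ is attained at a vertex. Proposition 5(2) gives the upper bound for large $k$, and enlarging $C$ covers all $k\ge2$. Proposition 7 gives the lower bound.

All these bounds hold for every follower and every initial window, which proves the last assertion. □

*Proof of Proposition 2.* As just shown, no single cell is an optimal target. So every optimal target gives weight to a cell $(i,j)$ with $B(i,j)<v$. Such a column has $\bar y_j<1$. Applying this to a target that attains $\Lambda_0$ shows that $\Lambda>\Lambda_0$.

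For the bound, repeat the proof of Proposition 7 with $\underline x_i$ in place of $\omega(i,j)$, with $\Lambda_0$ in place of $\Lambda$, and with $\kappa$ so small that also $4\kappa/(1-\lambda)\le d/K$. Only the derivation of (10) changes.

The induction hypothesis gives $KG_m\le d$. By (8) and bluntness, $\sigma(s_m)\in X$. For $c_{m+1}=(i,j)$, (F2) then gives $B(\sigma(s_m),j)=v$. So (7), applied to the pure column $j$, yields
$$G_m\ge\beta\,\underline x_i\,H(s_{m+1}).$$
This implies (10) for the new products $P_m$, and the rest of the proof is unchanged. □

## 7. DISCUSSION AND FUTURE RESEARCH

### 7.1 Discussion

Under our assumptions, the recall that a teacher needs is governed by how well its lesson can be told apart from its threat. In a hard game, punishment can imitate the lesson, and $\Lambda$ measures how costly that imitation can be made.

The follower's maximin probabilities enter $\Lambda$ even though the follower is free to play any column. The reason is that a small change in the punishment makes the column leading towards forgiveness slightly less attractive. The example of Section 4.3 shows that this can double the exponent.

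Our results concern the undiscounted limit. The optimal teacher offers an exponentially small surplus, and we make no claim about how quickly a learner would discover it.

### 7.2 Future research

The lower bound on the shortfall holds for all real payoffs. The matching construction uses rationality, since it needs syllables that give the follower exactly $v$. We do not know the exponent when the target has irrational weights. It may depend on how well those weights can be approximated by fractions.

The polynomial factor in Proposition 1 also remains to be determined, as do the games excluded by (N).

## BIBLIOGRAPHY

[1] M. Barlo, G. Carmona and H. Sabourian. Bounded memory folk theorem. *Journal of Economic Theory*, 163:728–774, 2016.

[2] D. Blackwell. Discrete dynamic programming. *Annals of Mathematical Statistics*, 33:719–726, 1962.

[3] H. F. Bohnenblust, S. Karlin and L. S. Shapley. Solutions of discrete, two-person games. In *Contributions to the Theory of Games I*, pages 51–72, 1950.

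[4] N. Collina, E. R. Arunachaleswaran and M. Kearns. Efficient Stackelberg strategies for finitely repeated games. In *Proceedings of AAMAS*, 2023. arXiv:2207.04192.

[5] N. Dimou and A. McAvoy. Expectation-enforcing strategies for repeated games. arXiv:2511.19828, 2025.

[6] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

[7] J. Hörner and W. Olszewski. How robust is the folk theorem? *Quarterly Journal of Economics*, 124:1773–1814, 2009.

[8] M. Knobbout. *Combining Teaching and Following in Repeated Games*. Thesis, Utrecht University, 2011.

[9] S.-Y. R. Li. A martingale approach to the study of occurrence of sequence patterns in repeated experiments. *Annals of Probability*, 8:1171–1176, 1980.

[10] M. L. Littman and P. Stone. Implicit negotiation in repeated games. In *Proceedings of ATAL*, pages 393–404, 2001.

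[11] M. L. Littman and P. Stone. A polynomial-time Nash equilibrium algorithm for repeated games. *Decision Support Systems*, 39:55–66, 2005.

[12] H. D. Mills. Marginal values of matrix games and linear programs. In *Linear Inequalities and Related Systems*, pages 183–193, 1956.

[13] R. Powers and Y. Shoham. Learning against opponents with bounded memory. In *Proceedings of IJCAI*, pages 817–822, 2005.

[14] W. H. Press and F. J. Dyson. Iterated Prisoner's Dilemma contains strategies that dominate any evolutionary opponent. *Proceedings of the National Academy of Sciences*, 109:10409–10413, 2012.

[15] S. Zuo and P. Tang. Optimal machine strategies to commit to in two-person repeated games. In *Proceedings of AAAI*, 2015.
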